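# Perfect Secrecy for Low-latency Integrated Sensing and Communication When the Echo Reveals the Target's Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies secure integrated sensing and communication over a finite memoryless wiretap channel with action-dependent states, where the transmitter receives a noiseless echo from the target that eavesdrops. We show that if the echo reveals the target's observation, then Shannon's perfect secrecy is nearly free, whether or not the channel is degraded. Any code of length $n$ and bounded rate, with error probability $\epsilon$ and variational leakage $\delta$, can be converted into a code of the same length with exactly zero leakage and error probability at most $\epsilon+\delta+O(1/n)$, at a loss of $O(\log n)$ message bits. The perfect-secrecy and weak-secrecy regions coincide. Without the target's echo, perfect secrecy forces rate zero even on binary symmetric channels.

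For physically-degraded channels with such an echo, we establish the exact second-order secrecy-distortion region under perfect secrecy at regular boundary points, which have a unique optimal input distribution obeying two support conditions. The limit law can be non-Gaussian. If the receiver's observation is echoed as well and its channel has finite divergences, we also obtain the variable-length reliability function for one perfectly secret message without distortion constraints.

**Index Terms**—integrated sensing and communication, wiretap channel, perfect secrecy, feedback, finite blocklength analysis

## I. Introduction

A vehicle that uses one waveform both to communicate and to probe its surroundings must aim that waveform at objects it does not trust. In integrated sensing and communication (ISAC), every sensed target is therefore a possible eavesdropper. The same applications impose short deadlines, so secrecy is needed at finite blocklength.

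Secure ISAC was modeled in [2] as a state-dependent wiretap channel whose outputs return to the transmitter, and transmitter actions were added in [3]. Following Ahlswede and Cai [6], both works chain many blocks and protect each with a key drawn from the legitimate receiver's echo. The low-latency models of [4] and of Welling, Günlü, and Yener [1] do not use the echo for encoding. They give finite-length inner bounds, and [1] asks for a converse. See [5] for a survey.

None of these schemes uses the echo of the *target* for secrecy, and all allow some leakage $\delta>0$. Like the wiretap achievability bound of Yang, Schaefer, and Poor [8], the bound in [1] gives up a number of bits proportional to $\sqrt n\,Q^{-1}(\delta)$, which diverges as $\delta\to0$. Zero leakage, the criterion of Shannon [7], is usually impossible on a noisy channel for a linear-algebraic reason [12].

We ask what sensing the eavesdropper is worth for secrecy. Call the target *visible* if the echo determines its observation, up to irrelevant noise. Our contributions are the following.

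1. For every finite channel with a visible target, leakage can be exchanged one for one for error probability at a cost of $O(\log n)$ bits, and perfect secrecy achieves the whole weak-secrecy region (Theorems 1 and 2). Under a linear independence condition, we also identify the perfect-secrecy region when the target is not visible.
2. For physically-degraded channels with a visible target, we give matching second-order bounds at regular boundary points, with sensing measured by the excess-distortion probability of per-letter estimators (Theorem 3). The optimal code uses a single block and no key. The converse also covers codes that ignore the echo.
3. If the receiver's observation is echoed too and its channel has finite divergences, Burnashev's formula holds under perfect secrecy with the secrecy capacity in place of the capacity (Theorem 4). This result concerns one message without distortion constraints and needs no degradedness.

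The closest earlier results are the upgrade from weak to strong secrecy in [9], the reliability–secrecy tradeoffs in [8] and [10], and the use of fed-back erasure patterns for secrecy in [11]. Our conversion combines almost-independent binning [13] with a causal version of the mixture decomposition used in exact simulation [14]. The second-order converse adapts the change of measure in [15]. Formulas that condition on the encoder's observation, optimize, and then average also arise in source coding [16]. Theorem 4 builds on [17]–[19].

We first describe the model and prove the conversion. We then treat the asymptotic, second-order, and variable-length limits in turn.

## II. Problem Definition

We use the channel of [1], with the echo available for encoding as in [3]. All alphabets are finite, and $\log$ has base 2. The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$, and only $M_2$ must be secret.

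At time $i$, the transmitter selects an action and an input, $U_i=(A_i,X_i)\in\mathcal U$, where $|\mathcal U|\ge2$. States and outputs are generated memorylessly by $P_{S_1S_2|A}P_{Y_1Y_2|S_1S_2X}$. The receiver, the target, and the transmitter observe, respectively,
$$B_i=(Y_{1,i},S_{1,i}),\qquad E_i=(Y_{2,i},S_{2,i}),\qquad Z_i=(Y_{1,i},Y_{2,i}).$$
We write $W$ for the channel from $U$ and for its marginals. The input $U_i$ is a random function of $(M,U^{i-1},Z^{i-1})$, and the receiver forms $\widehat M=\mathsf{Dec}(B^n)$. We fix bounded distortion metrics $d_j$ and per-letter estimators $\widehat S_j=\mathsf{Est}_j(U,Z)$ for $j=1,2$, for instance the Bayes estimators used in [1].

**Definition 1.** A code *fails* at levels $(D_1,D_2)$ if $\widehat M\ne M$ or $\sum_id_j(S_{j,i},\widehat S_{j,i})>nD_j$ for some $j$. It is an $(n,\epsilon,\delta)$ code if it has length $n$, fails with probability at most $\epsilon$, and satisfies
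$$\tfrac12\|P_{M_2E^n}-P_{M_2}\times q\|_1\le\delta$$
for some pmf $q$. It is *perfectly secret* if $\delta=0$, that is, if $I(M_2;E^n)=0$. ◊

**Definition 2.** The channel is *physically-degraded* if $U-B-E$ is a Markov chain. ◊

The next definition describes what the transmitter knows about the target's observation.

**Definition 3.** Let $\mathcal T$ be the set of distinct conditional laws $P_{E|U=u,Z=z}$ with $W(z|u)>0$, and let $T\in\mathcal T$ be the law selected by $(U,Z)$. The target is *identifiable* if these laws are linearly independent. It is *visible* if they have disjoint supports. ◊

A visible target is identifiable. The target is visible, for example, if $S_2$ is a function of $(U,Z)$, or if $S_2-Y_2-(U,Y_1)$ is a Markov chain. All results also hold for a target that does not observe its own state. In that case $E=Y_2$, and the target is always visible.

The transmitter knows $T_i$ after time $i$, and $T_i$ determines $Y_{2,i}$. Given $(M,U^n,Z^n)$, the states at different times are independent, and their law at time $i$ depends only on $(U_i,Z_i)$. Every code therefore satisfies
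$$P_{E^n|M_2}=P_{E|T}^{\otimes n}\circ P_{T^n|M_2}.\tag{1}$$
For a visible target, $T$ is also a function of $E$, so $I(M_2;E^n)=I(M_2;T^n)$.

## III. Conversion of Leakage into Error

Define the *peak leakage* $\Lambda$ of a code by
$$\Lambda_k(m,t^k)=\log\frac{P(t^k|M_2=m)}{P(t^k)},\qquad \Lambda=\max_{0\le k\le n}\Lambda_k(M_2,T^k).$$

**Theorem 1.** Consider any ISAC channel and any code of length $n$. Let $\gamma\ge0$ and $0<\eta<1$, and let positive integers $K,L$ satisfy $KL\le|\mathcal M_2|$ and
$$L>3\cdot2^{\gamma}\,(n|\mathcal U|/\eta)^2\,\ln\big(n|\mathcal M_2||\mathcal U||\mathcal T|^n\big).\tag{2}$$
There is a perfectly secret code of length $n$, with the same $\mathcal M_1$ and with $K$ secret messages, that can be coupled to the given code as follows. Outside $\{\Lambda>\gamma\}$ and a further event of probability at most $\eta+1-KL/|\mathcal M_2|$, the two codes have the same inputs, states, and outputs, and the new decoder is correct whenever the old one is.

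The transmitter monitors the leakage through the echo and abandons a transmission that leaks too much. It then uses the abandoned transmissions to cancel exactly the bias of the others.

*Proof:* Let $P$ denote probabilities under the given code, and put $\xi=\eta/(n|\mathcal U|)$.

*Binning:* For $m\in\mathcal M_2$ and $1\le i\le n$, define
$$\mu_m(t^{i-1},u)=P(T^{i-1}=t^{i-1},U_i=u\mid M_2=m)\;\mathbb 1\{\Lambda_k(m,t^k)\le\gamma\ \ \forall k<i\}.$$
These numbers lie in $[0,2^\gamma P(t^{i-1})]$, and their average over $m$ is at most $P(t^{i-1},u)$. Choose $K$ disjoint bins of size $L$ in $\mathcal M_2$ uniformly at random. Let $\bar\mu_c$ be the average of $\mu_m$ over bin $c$.

Bernstein's inequality remains valid for sampling without replacement [20, Theorem 4]. For $L$ samples from numbers in $[0,1]$ with mean $p$, it bounds the probability that the sample mean deviates by $a$ in a given direction by $\exp(-La^2/(2p+2a/3))$. We apply it to $\mu_m/(2^\gamma P(t^{i-1}))$, with $p\le2^{-\gamma}$ and $a=\xi2^{-\gamma}$. The bound is then at most $\exp(-L\xi^22^{-\gamma}/3)$. By (2) and the union bound, there are bins such that, for all $c,i,t^{i-1},u$,
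$$\bar\mu_c(t^{i-1},u)\le P(t^{i-1},u)+\xi P(t^{i-1}).\tag{3}$$

*Reference process:* Consider a transmitter that has no message and runs the given code on a uniformly drawn dummy message. With probability $1-\eta$, it runs the code to the end. For each $i\le n$, with probability $\eta/n$, it switches to uniform inputs from time $i$ on. Let $q$ be the resulting law. By (3),
$$q(t^{i-1},u)\ge(1-\eta)P(t^{i-1},u)+\xi P(t^{i-1})\ge(1-\eta)\bar\mu_c(t^{i-1},u).$$
Hence $\Delta_c=q-(1-\eta)\bar\mu_c$ is nonnegative.

*Encoder and decoder:* To send the secret message $c$, the encoder draws $m$ uniformly from bin $c$. It starts in *live mode* with probability $1-\eta$ and in *cover mode* otherwise.

In live mode, it runs the given encoder on $(M_1,m)$. It moves to cover mode for good as soon as $\Lambda_k(m,T^k)>\gamma$. In cover mode, it sends $u$ with probability proportional to $\Delta_c(T^{i-1},u)$. The decoder runs the given decoder and replaces $\widehat M_2$ by its bin.

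*Secrecy:* We show by induction that $T^i\sim q$ given any $c$. Assume this for $T^{i-1}$. The probability of seeing $t^{i-1}$ and sending $u$ in live mode is exactly $(1-\eta)\bar\mu_c(t^{i-1},u)$. The probability of seeing $t^{i-1}$ and being in cover mode at time $i$ is therefore
$$q(t^{i-1})-(1-\eta)\sum_u\bar\mu_c(t^{i-1},u)=\sum_u\Delta_c(t^{i-1},u).$$
Thus cover mode contributes exactly $\Delta_c(t^{i-1},u)$, and $(T^{i-1},U_i)\sim q$. In both processes, $T_i$ is then drawn from $W(\cdot|U_i)$, which completes the induction. Perfect secrecy follows from (1).

Finally, $m$ is uniform on the union of the bins, so it can be coupled to $M_2$ except with probability $1-KL/|\mathcal M_2|$. The two codes then agree for as long as the encoder stays live. ∎

The following lemma bounds the peak leakage by a single likelihood ratio.

**Lemma 1.** Let $\Xi$ be any finite random variable and $q$ any pmf of $(T^n,\Xi)$. With $\Gamma=\log[P(T^n,\Xi|M_2)/q(T^n,\Xi)]$, we have $\Pr[\Lambda>\Gamma+4\log n]\le4/n$.

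*Proof:* When $\Gamma$ is finite,
$$\Lambda_k-\Gamma=\log\frac{q(T^k)}{P(T^k)}+\log\frac{q(T_{k+1}^n,\Xi\,|\,T^k)}{P(T_{k+1}^n,\Xi\,|\,T^k,M_2)}.$$
Each ratio has mean at most one, so it exceeds $n^2$ with probability at most $n^{-2}$. There are $2(n+1)$ ratios. ∎

**Corollary 1.** Let the target be visible. An $(n,\epsilon,\delta)$ code of bounded rate can be converted into an $(n,\epsilon+\delta+7/n,0)$ code with the same $\mathcal M_1$ and distortion levels, while $\log|\mathcal M_2|$ decreases by $O(\log n)$.

*Proof:* Take $\Xi$ constant, and let $q$ be the law of $T^n$ induced by the pmf in Definition 1. The event $\{\Gamma>\log n\}$ has probability at most $1/n$ under $P_{M_2}\times q$, and hence at most $\delta+1/n$ under the code. Lemma 1 gives $\Pr[\Lambda>5\log n]\le\delta+5/n$.

Apply Theorem 1 with $\gamma=5\log n$, $\eta=1/n$, $L=O(n^{10})$, and $K=\lfloor|\mathcal M_2|/L\rfloor$. If $|\mathcal M_2|<nL$, keep a single secret message instead, and treat the old one as local randomness. ∎

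Symbol-by-symbol processing of the echo is not needed. If a code uses the echo at most between packets of $d$ symbols, Theorem 1 applies to the $d$-fold extension of the channel. The additional cost is $O(d)$ bits.

## IV. Asymptotic Performance Limits under Perfect Secrecy

We begin with the regions to be compared.

**Definition 4.** A tuple $(R_1,R_2,D_1,D_2)$ belongs to the *perfect-secrecy region* $\mathcal R_0$ if, for every $\delta>0$, there are perfectly secret codes of arbitrarily large length $n$ such that, for $j=1,2$,
$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad\Pr[\widehat M\ne M]\le\delta,\qquad\tfrac1n\textstyle\sum_i\mathbb E\,d_j(S_{j,i},\widehat S_{j,i})\le D_j+\delta.$$
The *weak-secrecy regions* $\mathcal R_{\rm w}(E)$ and $\mathcal R_{\rm w}(T)$ are obtained by replacing perfect secrecy with $I(M_2;E^n)\le n\delta$ and $I(M_2;T^n)\le n\delta$, respectively. ◊

**Theorem 2.** Every ISAC channel satisfies
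$$\mathcal R_{\rm w}(T)\subseteq\mathcal R_0\subseteq\mathcal R_{\rm w}(E).$$
If the target is identifiable, then $\mathcal R_0=\mathcal R_{\rm w}(T)$. If it is visible, all three regions are equal.

For an identifiable target, perfect secrecy thus costs exactly as much as handing $T$ to the target. For a visible target, it costs nothing.

*Proof:* *Achievability Proof:* The case $R_2=0$ is immediate. Otherwise, take codes for $\mathcal R_{\rm w}(T)$ with $\delta+\sqrt\delta<R_2$, and let $\Gamma=\Lambda_n(M_2,T^n)$. Since $\Pr[\Gamma<-x]\le2^{-x}$, we have $\mathbb E[\max(\Gamma,0)]\le n\delta+2$. Markov's inequality and Lemma 1 give
$$\Pr[\Lambda>n\sqrt\delta+4\log n]\le\sqrt\delta+o(1).\tag{4}$$
Theorem 1 with $\eta=1/n$ now gives perfectly secret codes whose rates, error probability, and expected distortions differ from the original ones by $O(\sqrt\delta)+o(1)$. Let $\delta\to0$.

*Converse Proof:* The inclusion $\mathcal R_0\subseteq\mathcal R_{\rm w}(E)$ is immediate. For an identifiable target, $P_{E|T}$ is injective as a linear map, and so are its tensor powers. By (1), $I(M_2;E^n)=0$ then forces $I(M_2;T^n)=0$. For a visible target, the two mutual informations are always equal. ∎

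For physically-degraded channels, the strong-secrecy region is given by [3, Theorem 1], where the auxiliary variable may be taken to be $U$. If the target is visible, Theorem 2 therefore shows that $\mathcal R_0$ is the union over $P_U$ of the tuples with
$$R_1+R_2\le I(U;B),\quad R_2\le I(U;B)-I(U;E)+H(Y_1|U,E),\quad D_j\ge\mathbb E\,d_j(S_j,\widehat S_j).\tag{5}$$

**Example 1.** Let the receiver observe $Y_1=X\oplus N_1$ and the target observe $Y_1\oplus N_2$. The noises are independent and Bernoulli with parameters $p_1,p_2\in(0,1/2)$.

If the target's bit is not echoed, it plays the role of $S_2$, and $Y_2$ is constant. The target is then identifiable and $T$ is equivalent to $Y_1$. Perfect secrecy forces $R_2=0$, despite full feedback from the receiver.

If the bit is echoed as $Y_2$, then (5) gives the perfectly secret rate $\min\{1-H_b(p_1),H_b(p_2)\}$, where $H_b$ is the binary entropy.

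## V. Second-Order Performance Limits under Perfect Secrecy

In this section, the channel is physically-degraded and the target is visible, so $U-B-T$ is a Markov chain. We first introduce the quantities that appear in the result.

For an input pmf $P$ with output marginals $P_B$ and $P_T$, define
$$\imath_P=\log\frac{W(B|U)}{P_B(B)},\qquad\jmath_P=\log\frac{W(Y_1,T|U)}{P_T(T)},$$
$$\phi_P=\big(\imath_P,\ \imath_P-\jmath_P,\ -d_1(S_1,\widehat S_1),\ -d_2(S_2,\widehat S_2)\big),\qquad\Phi(P)=\mathbb E_P[\phi_P].$$
With $\rho=(R_1+R_2,R_2,-D_1,-D_2)$, the conditions (5) read $\rho\le\Phi(P)$.

**Definition 5.** The vector $\rho$ is a *regular boundary point* if there are a pmf $P^*$ and a vector $\lambda\in[0,\infty)^4$ with the following properties.

1. $\Phi(P^*)\ge\rho$, and $\lambda\cdot\Phi(P)<\lambda\cdot\rho$ for all $P\ne P^*$.
2. Every value of $B$ that some input can produce has positive probability under $P^*$.
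3. If $\mathbb E[\jmath_{P^*}|U=u]=0$ on the whole support of $P^*$, then that support is $\mathcal U$. In this case $\rho$ is called *critical*. ◊

Write $\imath,\jmath,\phi$ for the densities at $P^*$. Put
$$\hat\phi(u,z)=\mathbb E[\phi|U=u,Z=z],\qquad\bar\phi(u)=\mathbb E[\phi|U=u],\qquad\dot\Phi v=\textstyle\sum_uv(u)\bar\phi(u).$$
Let $\mathcal I=\{l:\Phi_l(P^*)=\rho_l\}$ be the set of active constraints. Let $\mathcal V$ be the cone of vectors $v\in\mathbb R^{\mathcal U}$ that sum to zero and are nonnegative outside the support of $P^*$.

Let $\mathsf G$ be a Brownian motion on $[0,1]$ with covariance $\mathrm{Cov}_{P^*}(\hat\phi-\bar\phi)$. Let $H$ be an independent centered Gaussian vector with covariance $\mathrm{Cov}_{P^*}(\phi-\hat\phi)$. These are the fluctuations that the echo reveals and hides, respectively. Since $\jmath$ is a function of $(U,Z)$, we have $H_1=H_2$.

For a path $g$ in $\mathbb R^4$, let $\pi(g)=g(1)$, except that at a critical point the second coordinate is replaced by
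$$\min_{0\le s\le1}\,[\,g_2(s)+g_1(1)-g_1(s)\,].\tag{6}$$
Finally, put $G=\pi(\mathsf G)$ and
$$\Psi(x)=\sup_{v\in\mathcal V}\Pr\big[(x+\dot\Phi v+H)_l>0\ \ \forall l\in\mathcal I\big],\qquad F(r)=\mathbb E\,\Psi(G-r).\tag{7}$$
The function $\Psi$ is lower semicontinuous and nondecreasing in each coordinate. Hence $F(r+\tau\mathbf 1)\to F(r)$ as $\tau\downarrow0$, where $\mathbf 1$ is the all-ones vector.

**Theorem 3.** Consider a physically-degraded ISAC channel with a visible target, and let $\rho$ be a regular boundary point. Let the message sizes and distortion levels at length $n$ satisfy
$$\kappa_n:=\big(\log|\mathcal M_1||\mathcal M_2|,\ \log|\mathcal M_2|,\ -nD_{1,n},\ -nD_{2,n}\big)=n\rho+\sqrt n\,r+o(\sqrt n).$$
There are $(n,\epsilon_n,0)$ codes with
$$\limsup_n\epsilon_n\le1-F(r).\tag{8}$$
Conversely, every sequence of $(n,\epsilon_n,\delta_n)$ codes satisfies
$$\liminf_n\,(\epsilon_n+\delta_n)\ge1-\lim_{\tau\downarrow0}F(r-\tau\mathbf 1).\tag{9}$$
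In particular, the least failure probability under perfect secrecy converges to $1-F(r)$ at every continuity point of $F$.

In (7), the transmitter first learns $G$ and then shifts the composition of its actions and inputs by $v/\sqrt n$. The minimum in (6) expresses causality. The secret information delivered cannot exceed the secrecy accumulated up to time $s$ plus the information that can still be sent afterwards.

*Proof:* Put $\gamma=n^{2/5}$. For pmfs $P_1,\dots,P_n$, let $I_k$ and $J_k$ be the sums of $\imath_{P_i}$ and $\jmath_{P_i}$ over the first $k$ channel uses. Let $\widehat P_k$ be the type of $U^k$, and define
$$\mathsf G_n(s)=\frac1{\sqrt n}\sum_{i\le ns}(\hat\phi_i-\bar\phi_i),\qquad H_n=\frac1{\sqrt n}\sum_{i\le n}(\phi_i-\hat\phi_i),\qquad v_n=\sqrt n(\widehat P_n-P^*)\in\mathcal V,$$
where the subscript $i$ means evaluation at time $i$.

Let $\mathsf R_n=\sum_i\phi_i$. At a critical point, replace its second coordinate by $I_n-\max_kJ_k$, computed with $P_i=P^*$. For every code,
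$$\mathsf R_n=n\Phi(P^*)+\sqrt n\,\big(\pi(\mathsf G_n)+\dot\Phi v_n+H_n\big).\tag{10}$$
In the critical case this holds because $\mathbb E[\jmath|U]\equiv0$, so that $J_k=\sqrt n(\mathsf G_{n,1}-\mathsf G_{n,2})(k/n)$.

*Achievability Proof:* We construct a code with $|\mathcal M_2|L$ secret messages, where $L=2^{\lceil2\gamma\rceil}$, and then apply Theorem 1.

*Input distributions:* Fix $\tau>0$. Choose finitely many disjoint open cubes of side $\tau$ that together contain $G$ with probability at least $1-\tau$. For each cube $\theta$, with lower corner $g_\theta$, choose $v_\theta\in\mathcal V$ that attains $\Psi(g_\theta-r-\tau\mathbf 1)$ to within $\tau$.

Let $J^*=\mathbb E_{P^*}[\jmath]$. If $J^*=0$ and $\rho$ is not critical, then $\mathbb E[\jmath|U=u]$ is not constant on the support of $P^*$. In that case choose $w$, supported there, with $\sum_uw(u)=0$ and $\sum_uw(u)\mathbb E[\jmath|U=u]=1$. In all other cases put $w=0$.

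Let $n_2=\lceil n^{3/4}\rceil$ and $n_1=n-n_2$. For $i\le n_1$, put $P_i=P^*-n^{-2/5}w$. After time $n_1$, the transmitter computes $\widehat G$ by applying $\pi$ to the path $\mathsf G_n$ stopped at $n_1/n$. If $\widehat G\in\theta$, it sets
$$P_i=\big(nP^*+\sqrt n\,v_\theta-n_1\widehat P_{n_1}\big)/n_2\qquad\text{for }i>n_1.\tag{11}$$
It uses $P^*$ instead if $\widehat G$ is in no cube, or if (11) is not a pmf within distance $n^{-1/7}$ of $P^*$. Only polynomially many pmfs can occur. For large $n$, they all give each value of $T$ probability at least some constant $p_0>0$.

*Code tree:* Let $\ell_0=\log|\mathcal M_1|$. The *levels* are $\ell_0$, $\ell_0+n^2$, and those numbers $\ell_0+j\lceil n^{1/3}\rceil$, with $j\ge1$ an integer, that lie within $n^{2/3}$ of $n\max(J^*,0)$.

Before time $i$, the transmitter finds the least level $\ell_i$ with
$$\ell_i\ge\max_{k<i}J_k,\tag{12}$$
which it can compute from the echo. It draws a string $\omega_i$ of $\ell_i-\ell_{i-1}$ fresh fair bits. It then sends the label of the node $(M,P_i,\omega^i,Y_1^{i-1})$. All nodes are labeled independently in advance, each according to its own pmf $P_i$.

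Let $\Xi=(P_n,\ell_1,\dots,\ell_n)$. There are $O(n^{1/3})$ levels and $\ell_i$ is nondecreasing. The number $N_\Xi$ of possible values of $\Xi$ therefore satisfies $\log N_\Xi=O(n^{1/3}\log n)=o(\gamma)$.

Probabilities below are averaged over the labels. Each channel use visits a new node, so $U_i\sim P_i$ given the past.

*Bound on the peak leakage:* Condition on an entire transmission, including the labels on its path. The remaining labels keep their prior law. For a fixed tree,
$$P(T^n,\Xi\,|\,M_2)\le2^{-\ell_n}\sum_{m_1',\,\omega'^n,\,y'^n}\ \prod_{i=1}^nW(y_i',T_i|u_i').\tag{13}$$
Here the strings $\omega_i'$ have the lengths prescribed by $\Xi$, and $u_i'$ is the label of the node $((m_1',M_2),P_i,\omega'^i,y'^{i-1})$.

Let $q_0=\prod_iP_{i,T}(T_i)$. Group the paths in (13) by the number $k$ of nodes they share with the true path. Paths that have separated never meet again. The group $k=0$ has conditional mean at most $q_0$.

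For $k\ge1$, the values $(m_1',\omega'^k,y'^{k-1})$ are the true ones, and there are $2^{\ell_n-\ell_k}$ choices of the later bits. Averaging over the labels after time $k$ and summing over $y_k',\dots,y_n'$ bounds the mean of this group by
$$2^{-\ell_k}\prod_{i<k}W(Y_{1,i},T_i|U_i)\prod_{i>k}P_{i,T}(T_i)=\frac{2^{J_{k-1}-\ell_k}\,q_0}{P_{k,T}(T_k)}\overset{(a)}{\le}\frac{q_0}{p_0},$$
where $(a)$ follows from (12).

With $q=q_0/N_\Xi$, the variable $\Gamma$ of Lemma 1 thus satisfies $\mathbb E[2^\Gamma]\le(n+1)N_\Xi/p_0$. Markov's inequality and Lemma 1, applied to each tree, give $\Pr[\Lambda>\gamma]\to0$.

*Decoding:* For each candidate $(m,\Xi,\omega^n)$, the decoder reads the labels along the observed $Y_1^n$. It computes $I_n$ from these labels and the candidate's pmfs, and outputs the message of any candidate with
$$I_n\ge\log(|\mathcal M_2|L)+\ell_n+\gamma.\tag{14}$$
The labels of a wrong message are independent of $B^n$, so $\mathbb E[2^{I_n}]=1$ for such a candidate. Each value of $\Xi$ has $|\mathcal M_2|L2^{\ell_n}$ candidates. Some wrong message therefore passes with probability at most $N_\Xi2^{-\gamma}\to0$.

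*Probability of success:* The vector (11) differs from $P^*$ by $O_P(n^{-3/20})$, and it is nonnegative outside the support of $P^*$. Up to vanishing probability, it is therefore used whenever $\widehat G$ lies in a cube. On $\{\widehat G\in\theta\}$, we obtain
$$v_n=v_\theta+o_P(1),\qquad\pi(\mathsf G_n)=\widehat G+o_P(1).\tag{15}$$

Replacing $P_i$ by $P^*$ in the densities changes the $i$th term by $O(\|P_i-P^*\|)$. Up to sign, the conditional mean of the change is a relative entropy of order $\|P_i-P^*\|^2$. These means sum to $O(n^{1/5}+n^{13/28})$. By Doob's inequality, $I_k$ and $J_k$ change by $o_P(\sqrt n)$ uniformly in $k$, so we may make this replacement.

If $\rho$ is not critical, then on $\{\widehat G\in\theta\}$,
$$\max_kJ_k=\max(0,J_n)+o_P(\sqrt n).\tag{16}$$
Indeed, after time $n_1$ the walk $J_k$ is linear up to $O_P(\sqrt{n_2})$. Before time $n_1$, we use the fact that a walk with bounded i.i.d. steps and drift $-\beta<0$ has maximum $O_P(1/\beta)$. This gives a maximum of $O_P(1)$ if $J^*<0$, and of $O_P(n^{2/5})$ if $J^*=0$. If $J^*>0$, time reversal gives the maximum $J_{n_1}+O_P(1)$, and $J_{n_1}\le J_n$ with probability tending to one. This proves (16).

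In both the critical and the noncritical case, $\max_kJ_k=n\max(J^*,0)+O_P(\sqrt n)$ on $\{\widehat G\in\theta\}$. The spacing of the levels then gives
$$\ell_n\le\max\big(\log|\mathcal M_1|,\ \max_kJ_k\big)+o_P(\sqrt n).$$
Up to vanishing probability, (14) and both distortion constraints therefore hold on $\{\widehat G\in\theta\}$ whenever $\mathsf R_n\ge\kappa_n+(\tau\sqrt n/2)\mathbf 1$. Inactive coordinates have slack linear in $n$. By (10) and (15), it thus suffices that
$$\widehat G\in\theta\quad\text{and}\quad(g_\theta-r-\tau\mathbf 1+\dot\Phi v_\theta+H_n)_l>0\ \text{ for all }l\in\mathcal I.$$

The increments of $\mathsf G_n$ and $H_n$ are bounded, conditionally uncorrelated martingale differences, and $P_i\to P^*$ uniformly. The functional central limit theorem gives $(\widehat G,H_n)\Rightarrow(G,H)$. The events above are open and disjoint, so the lower limit of the success probability is at least
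$$\sum_\theta\Pr[G\in\theta]\,\Psi(g_\theta-r-\tau\mathbf 1)-\tau\ \ge\ F(r+2\tau\mathbf 1)-2\tau.$$

Fix a tree for which the event "failure or $\Lambda>\gamma$" has at most its average probability. Apply Theorem 1 with $\eta=1/n$ and $K=|\mathcal M_2|$; condition (2) holds for large $n$. Letting $\tau\to0$ slowly proves (8).

*Converse Proof:* By Corollary 1, it suffices to consider perfectly secret codes.

*Bound at each time:* Fix deterministic pmfs $P_1,\dots,P_n$ and a time $0\le k\le n$. On outcomes with $P_{i,B}(B_i)>0$ for all $i$, we claim that
$$\Pr[\widehat M=M,\ I_n\le\log|\mathcal M_1||\mathcal M_2|-\gamma]\le2^{-\gamma},\tag{17}$$
$$\Pr[\widehat M=M,\ I_n-J_k\le\log|\mathcal M_2|-\gamma]\le2^{-\gamma}.\tag{18}$$

Run the code in an auxiliary experiment. For $i\le k$, the true channel generates $(Y_{1,i},T_i)$ and hence the echo, but the decoder receives a symbol drawn from $P_{i,B|T}(\cdot|T_i)$. For $i>k$, the decoder's symbol is drawn independently from $P_{i,B}$, and the echo is generated from it through $W(t|b)$. The encoder acts arbitrarily on impossible histories.

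Match a true outcome $(m,u^n,b^n,t^n)$ with the auxiliary outcome that has the same message, inputs, echoes, values $t^n$, and decoder symbols. By degradedness, the ratio of their probabilities is
$$\prod_{i\le k}\frac{W(b_i|u_i)W(t_i|b_i)}{W(y_{1,i},t_i|u_i)P_{i,B|T}(b_i|t_i)}\prod_{i>k}\frac{W(b_i|u_i)}{P_{i,B}(b_i)}=2^{I_n-J_k}.$$
In the auxiliary experiment, the decoder's symbols depend on the message only through $T^k$. The pair $(M_2,T^k)$ has its true law, so its components are independent. The decoder therefore finds $M_2$ with probability at most $1/|\mathcal M_2|$, which proves (18). For $k=0$, it finds $M$ with probability at most $1/(|\mathcal M_1||\mathcal M_2|)$, which proves (17).

*Bound on the input types:* Apply (17), and (18) at time $n$, to every pmf sequence that equals one type up to some time and another type afterwards. There are polynomially many such sequences. Outside an event of vanishing probability, success therefore implies, for every $k$,
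$$\sum_{i\le k}\phi_{\widehat P_k,i}+\sum_{i>k}\phi_{\widehat P_k',i}\ge\kappa_n-\gamma\mathbf 1,\tag{19}$$
where $\widehat P_k'$ is the type of $U_{k+1}^n$.

For an input $u$ and a joint value $o$ of the states and outputs, the running count of $(u,o)$ minus $W(o|u)$ times the running count of $u$ is a martingale. By Doob's inequality, it is $O_P(\sqrt n)$ uniformly in time. The densities in (19) are $O(\log n)$. The left side of (19) is thus
$$k\Phi(\widehat P_k)+(n-k)\Phi(\widehat P_k')+O_P(\sqrt n\log n).$$
Taking the inner product with $\lambda$ gives $k\,\lambda\cdot(\rho-\Phi(\widehat P_k))\le o_P(n)$, uniformly in $k$. By regularity and compactness, there is a sequence $\zeta_n\to0$ such that, up to vanishing probability, success implies
$$\max_k\tfrac kn\|\widehat P_k-P^*\|\le\zeta_n.\tag{20}$$

*Gaussian limit:* Realize the channel by drawing, for each $u$, an i.i.d. sequence $Z_{u,1},Z_{u,2},\dots$ from $W(\cdot|u)$. The $j$th use of $u$ returns the echo $Z_{u,j}$. Define
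$$\widetilde{\mathsf G}_n(s)=\frac1{\sqrt n}\sum_u\ \sum_{j\le nsP^*(u)}\big(\hat\phi(u,Z_{u,j})-\bar\phi(u)\big).$$
By Donsker's theorem, $\widetilde{\mathsf G}_n\Rightarrow\mathsf G$. On (20), the uniform distance between $\mathsf G_n$ and $\widetilde{\mathsf G}_n$ is bounded by the moduli of continuity of these partial sums at scale $\zeta_n+2/n$. It is therefore $o_P(1)$.

Now apply (17) and (18) with $P_i=P^*$ and all $k$. Up to vanishing probability, success implies $\mathsf R_n\ge\kappa_n-\gamma\mathbf 1$. By (10), it then implies both (20) and
$$\big(\pi(\widetilde{\mathsf G}_n)+\dot\Phi v_n+H_n\big)_l>r_l-\tau\quad\text{for all }l\in\mathcal I.$$

Condition on the message, the encoder's randomness, and the sequences $Z_{u,j}$. This fixes $v_n$, $\widetilde{\mathsf G}_n$, and the event (20). The vector $H_n$ is then a normalized sum of independent bounded centered terms. On (20), its covariance converges uniformly to that of $H$, so its law converges uniformly in the Lévy–Prokhorov metric. Hence
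$$1-\epsilon_n\overset{(a)}{\le}\mathbb E\,\Psi\big(\pi(\widetilde{\mathsf G}_n)-r+2\tau\mathbf 1\big)+o(1)\overset{(b)}{\le}F(r-3\tau\mathbf 1)+o(1),$$
where $(a)$ uses $v_n\in\mathcal V$, and $(b)$ uses weak convergence and the monotonicity of $\Psi$. This proves (9). ∎

We next evaluate the result for a single message. Let $M^*(n,\epsilon)$ be the largest $|\mathcal M_2|$ of an $(n,\epsilon,0)$ code with $|\mathcal M_1|=1$ and no distortion constraints. Let $C_s=\max_P\min\{\Phi_1(P),\Phi_2(P)\}$.

**Corollary 2.** In the setting of Theorem 3, suppose that the point $\rho_1=\rho_2=C_s$, with slack distortion levels, is regular and not critical. Normalize $\lambda_1+\lambda_2=1$. Then, for $0<\epsilon<1$,
$$\log M^*(n,\epsilon)=nC_s-\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n),\qquad V=\mathrm{Var}_{P^*}[\imath-\lambda_2\jmath],\tag{21}$$
where $Q$ is the standard normal tail probability.

*Proof:* The vector $\lambda$ is supported on $\mathcal I$. Optimality of $P^*$ gives $\lambda\cdot\dot\Phi v\le0$ on $\mathcal V$, and makes $\lambda\cdot\bar\phi(u)$ constant on the support of $P^*$. Thus $\min_{l\in\mathcal I}(G+\dot\Phi v)_l\le\lambda\cdot G$.

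Equality holds at $v=0$ if one constraint is active. If both are active, then $J^*=0$, and equality holds at the multiple of $w$ that equalizes the two coordinates. Since $H_1=H_2$ and $r_1=r_2$, we obtain $F(r)=\Pr[\lambda\cdot(G+H)>r_2]$. This Gaussian variable has variance $V$. ∎

Suppose that only the target's observation is echoed, so that $Y_1$ is constant, and that $I(U;E)>0$ under $P^*$. Then $C_s$ is Wyner's secrecy capacity, and $V$ is the variance in the converse bound of [8, Theorem 13]. Thus (21) attains that bound to second order at $\delta=0$.

**Example 2.** In Example 1 with the target's echo, take $p_1=p_2=p$ with $H_b(p)=1/2$, so $p\approx0.11$. This point is regular and critical. Here $H=0$ and $\dot\Phi v=0$ in the rate coordinates. The Brownian motions $\mathsf G_1$ and $\mathsf G_2$ are independent, each with variance $V=p(1-p)\log^2\frac{1-p}p$.

By Pitman's theorem [21], twice the running maximum of a standard Brownian motion minus its current value is a three-dimensional Bessel process. Applying this to $\mathsf G_1-\mathsf G_2$ in (6) gives
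$$\log M^*(n,\epsilon)=\frac n2+\sqrt{nV}\,z_\epsilon+o(\sqrt n).$$
Here $z_\epsilon$ is the $\epsilon$-quantile of $(N_0-\chi_3)/\sqrt2$, where $N_0$ is standard normal and $\chi_3$ is an independent chi variable with three degrees of freedom. This non-Gaussian law is that of the smaller eigenvalue of a $2\times2$ matrix from the Gaussian unitary ensemble, familiar from tandem queues [22].

## VI. Variable-Length Performance Limits under Perfect Secrecy

We finally measure latency by the mean transmission time. In this section, $M=M_2$, there are no distortion constraints, and degradedness is not assumed. Let $C_s$ be the largest secret rate in $\mathcal R_{\rm w}(E)$, and put
$$C_1=\max_{u,u'}D\big(W_{B|U=u}\,\|\,W_{B|U=u'}\big).$$

**Definition 6.** A variable-length code ends at a stopping time $N$ of the receiver's observations, with finite mean $\bar N$ and error probability $P_e$. It is perfectly secret if $M$ is independent of $(N,E^N)$. An exponent $\mathsf e$ is *achievable at rate $R$* if there are such codes with $\bar N\to\infty$, $\log|\mathcal M|\ge(R-o(1))\bar N$, and $\log(1/P_e)\ge(\mathsf e-o(1))\bar N$. ◊

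**Theorem 4.** Let the target be visible, let $B$ be a function of $(U,Z)$, and let $C_1<\infty$. For $0<R<C_s$, the supremum of the achievable exponents is $C_1(1-R/C_s)$.

To first order, the least mean latency under perfect secrecy is thus $\log|\mathcal M|/C_s+\log(1/P_e)/C_1$.

*Proof:* *Achievability Proof:* Fix $R<R'<C_s$. By (4), there are codes of length $n$ and rate at least $R'$ such that, with probability tending to one, decoding is correct and $\Lambda\le\gamma$, where $\gamma=o(n)$. We convert them by Theorem 1 with $\eta=1/n$, and add a confirmation flag that leaks nothing.

Let $\nu_m(t^n)=P(t^n,\widehat M=m,\Lambda\le\gamma\,|\,M=m)\le2^\gamma P(t^n)$, and let $\nu$ be its average over $m$. After doubling $L$, the argument for (3) also ensures that every bin average satisfies
$$\bar\nu_c(t^n)\ge a(t^n):=\max\{\nu(t^n)-\xi P(t^n),0\}.$$
The transmitter knows whether it stayed live, whether $\Lambda\le\gamma$, and whether the original decoder was correct. If all three hold, it raises the flag with probability $a(T^n)/\bar\nu_c(T^n)$.

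For every message, the probability of $t^n$ together with a raised flag is then exactly $(1-\eta)a(t^n)$. Hence $T^n$ and the flag are jointly independent of the message. The flag is raised only after correct decoding, and it is raised with probability tending to one.

As in [18], send the flag by repeating one of the two inputs that attain $C_1$, for $n'=\lfloor n(R'/R-1)\rfloor$ channel uses. By Stein's lemma, the receiver can accept a raised flag with probability tending to one, and an unraised flag with probability at most $2^{-n'(C_1-o(1))}$. Repeat the whole round with fresh randomness until acceptance.

Acceptance depends only on the flag and fresh channel noise, so secrecy remains perfect. The mean length is $(n+n')(1+o(1))$, and the exponent is $C_1(1-R/R')$. Let $R'\to C_s$.

*Converse Proof:* Let $\mathsf e>0$ be achievable. As in [19], let $N'$ be the first time at which some message $m^*$ has posterior probability at least $1-1/\bar N$. If this does not happen by time $N$, put $N'=N$; that event has probability at most $\bar NP_e$. Deciding at $N'$ therefore has error probability $O(1/\bar N)$.

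*Bound on the time after $N'$:* Condition on an observation $B^{N'}$ that reaches the threshold and has conditional error probability at most $\bar NP_e$. Such observations have probability $1-o(1)$. Since $C_1<\infty$, all rows of $W_{B|U}$ have the same support. The posterior probability of $M\ne m^*$ is therefore at least $w_0/\bar N$, where $w_0$ is the least positive entry of $W_{B|U}$.

Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the remaining observations given $M=m^*$ and $M\ne m^*$. Then
$$C_1\,\mathbb E_{\mathsf P_0}[N-N']\overset{(a)}{\ge}D(\mathsf P_0\|\mathsf P_1)\overset{(b)}{\ge}(1-2\bar NP_e)\log\frac{w_0}{\bar N^2P_e}-1.$$
Step $(a)$ follows from the chain rule and convexity, since each one-step law is a mixture of rows of $W_{B|U}$. Step $(b)$ is data processing for the event $\widehat M=m^*$. Averaging gives $\mathbb E N'\le\bar N(1-\mathsf e/C_1+o(1))$.

*Bound on the time before $N'$:* Fano's inequality gives $\log|\mathcal M|=O(\bar N)$. Run $k$ independent copies of the code, each stopped at $N'$, within $\lceil k(\mathbb EN'+1)\rceil$ channel uses, truncating or padding as needed. Each copy leaks at most
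$$I(M;N',T^{N'})\le I(M;N,T^N)+H(N')=O(\log\bar N).$$

The transmitter knows which decisions are wrong. With probability tending to one as $k\to\infty$, the corrections fit into $O(k)$ bits, with a constant independent of $\bar N$. Send them with an ordinary channel code in $O(k)$ further uses. This adds $O(k)$ to the leakage.

For any $\tau>0$ and large $\bar N$, we may pad to length $\lceil k\bar N(1-\mathsf e/C_1+\tau)\rceil$. As $k\to\infty$ and then $\bar N\to\infty$, the error probability and the leakage per symbol vanish. Hence $R\le C_s(1-\mathsf e/C_1+\tau)$, and we let $\tau\to0$. ∎

## VII. Conclusion

Theorems 1 and 2 show that a transmitter whose echo reveals the eavesdropper's observation can attain perfect secrecy throughout the weak-secrecy region of any finite channel. Theorem 3 gives the exact second-order limits at regular boundary points when the channel is also physically degraded. Theorem 4 gives the variable-length reliability function when the receiver's observation is echoed too and $C_1<\infty$.

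The constructions require a noiseless echo and exact knowledge of the channel, and they are not computationally efficient. For targets that are not identifiable, Theorem 2 gives only inner and outer bounds. Closing that gap, and extending Theorem 3 to boundary points that are not regular, remain open here.
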